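\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\Uh}{\widehat{U}}
\newcommand{\Zh}{\widehat{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\im}{\operatorname{im}}
\begin{document}
\begin{frontmatter}
\title{The small-noise limit of stochastic minimum-energy control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We find the exact rate at which the minimum energy of a linear stochastic system tends to Kalman's minimum energy as the intensity $\ep$ of the multiplicative noise tends to zero. The system has constant coefficients and one Brownian motion, and we assume that any deterministic state can be transferred almost surely to any other. For each such transfer the excess energy is either zero, or of order $\ep^\theta\log^j(1/\ep)$ with $\theta\in(0,2]$ rational and $j$ zero or odd, or of order $\ep^2\log\log(1/\ep)$. The order is given in terms of the smallest and the largest solutions of a recursion for subspaces. Every rational $\theta\in(0,2]$ occurs for some exactly controllable system, and so does the iterated logarithm.
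\end{abstract}
\end{frontmatter}

\section{Introduction}
The least energy needed to move a linear deterministic system between two states was computed by Kalman~\cite{kalman}. Gashi~\cite{gashi} solved the corresponding problem for systems with multiplicative noise that are exactly controllable in the sense of Peng~\cite{peng}; see also~\cite{WZ},~\cite{WYYY},~\cite{BSX}, and~\cite{wang} for the dependence on the horizon. The stochastic problem is an extension of Kalman's, so it is natural to compare the two. Does the stochastic minimum energy return to Kalman's value when the noise is weak, and how much does a weak noise cost?

Small-noise expansions in stochastic control go back to Fleming~\cite{fleming}: where the deterministic value function is smooth, a noise of intensity $\ep$ changes the value by $O(\ep^2)$. Zero-noise limits are also known for steering between Gaussian laws under additive noise~\cite{CGP}. These results do not cover a target that must be reached {\it almost surely}. An error made shortly before the terminal time must then be removed quickly, and Seidman~\cite{seidman} showed that this takes an energy of order $\tau^{-2k-1}$ if the time left is $\tau$ and the error is $k$ integrations away from the input. In a stochastic system the correcting input creates new noise, which must be corrected in turn. For a fixed noise intensity, L\"u and Wang~\cite{LW} recently characterized null controllability and bounded its cost by a power of $1/\tau$. To our knowledge, the dependence on the noise intensity has not been studied.

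In this paper we determine the excess over Kalman's energy, up to constant factors, for every transfer between deterministic states. We do so for all constant-coefficient systems with one Brownian motion in which all such transfers are possible. This class is larger than that of exactly controllable systems. The excess tends to zero, but usually more slowly than $\ep^2$. For a generic system with more inputs than states it is of order $\ep^2\log(1/\ep)$ for generic transfers, with an explicit constant. In dimension $n\geq2$ it can be as large as $\ep^{2/(2n-1)}$, and no larger. Every rational exponent in $(0,2]$ occurs in some dimension, and there is a five-dimensional system for which the order is $\ep^2\log\log(1/\ep)$.

Section~\ref{form} states the problem. Section~\ref{rec} introduces the subspaces that determine the rates, and Section~\ref{ric} uses them to estimate a Riccati equation. The main results are proved in Section~\ref{main}. Examples and two extensions follow.

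\section{Problem formulation}\label{form}
Let $W$ be a scalar standard Brownian motion with augmented natural filtration $(\mathcal F_t)$, and fix $T>0$. Controls are adapted $\R^m$-valued processes with $\E\int_0^T|u|^2dt<\infty$. A prime denotes transposition. For $0\le\ep\le1$ consider the system
\begin{equation}
dx=(Ax+Bu)dt+\ep(Cx+Du)dW,\qquad x(0)=x_0\in\R^n,\label{sys}
\end{equation}
with constant $A,C\in\R^{n\times n}$ and $B,D\in\R^{n\times m}$. Given a symmetric matrix $R>0$, the minimum energy is
\[
V_\ep=V_\ep(x_0,x_1)\equiv\inf\Big\{\E\int_0^Tu'Ru\,dt:\ x(T)=x_1\ \ a.s.\Big\}.
\]
When it is finite, it is attained by a unique control $u_\ep$, since the admissible controls form a closed affine set.\\

{\bf Small-noise problem.} {\it For given $x_0,x_1\in\R^n$, find the order of $V_\ep-V_0$ as $\ep\to0$.}\\

For a subspace $Y\subset\R^n$ let $\G(Y)\equiv\{Bw: Dw\in Y\}$. These are the drifts that can be produced at the price of noise in $Y$ only. We make two assumptions.\\

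\noindent{\bf (H1)} $\im C\subset\im D$. We fix $K$ with $C+DK=0$ and put $\Ab\equiv A+BK$.\\

\noindent{\bf (H2)} The only subspace $Y$ with $\Ab Y+\G(Y)\subset Y$ is $\R^n$.\\

Assumption H2 says that $Y_n=\R^n$, where $Y_0=\{0\}$ and
\begin{equation}
Y_{i+1}\equiv\Ab Y_i+\G(Y_i)=\sum_{j=0}^i\Ab^j\G(Y_{i-j}).\label{Y}
\end{equation}
Under H1, it is the dual form of the condition in~\cite{goreac} and~\cite{LW}. In the normal form $D=[I,0]$, $B=[G,F]$ used in~\cite{gashi}, we can take $\Ab=A-GC$, and $\G(Y)=GY+\im F$. In that case H1 is automatic and H2 is Peng's criterion for exact controllability~\cite{peng}. The two assumptions are exactly what is needed for the problem to make sense for all $x_0,x_1$.

\begin{proposition}\label{fin}
Let $0<\ep\le1$. Then $V_\ep(x_0,x_1)<\infty$ for all $x_0,x_1\in\R^n$ if and only if H1 and H2 hold.
\end{proposition}
\noindent{\bf Proof.} Sufficiency follows from \eqref{excess} and Lemma~\ref{integral} below. For necessity, let $D'f=0$ and $x(T)=x_1$. Then
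\[
\ep\int_t^Tf'Cx\,dW=f'(x_1-x(t))-\int_t^Tf'(Ax+Bu)dr.
\]
The left-hand side is orthogonal to the first term on the right. Its second moment is therefore at most that of the last integral, which is $o(T-t)$. Since this moment equals $\ep^2(f'Cx_1)^2(T-t)+o(T-t)$, we obtain H1.

Now let $\Ab Y+\G(Y)\subset Y$, and let $\pi$ be the quotient map onto $\R^n/Y$. There are linear maps $A_1,G_1$ with $\pi\Ab=A_1\pi$ and $\pi B=G_1\pi D$. With $Z=\ep\pi D(u-Kx)$ we get $d(\pi x)=(A_1\pi x+\ep^{-1}G_1Z)dt+ZdW$. By uniqueness for linear backward equations (\cite{YZ}, Chapter 7), $x(T)=0$ forces $\pi x_0=0$. Hence $Y=\R^n$.\qed\\

From now on H1 and H2 are in force. In the proofs we take $R=I$, which amounts to replacing $B,D$ by $BR^{-1/2},DR^{-1/2}$ and does not change $\Ab$ or $\G$. We write $c$ for positive constants that do not depend on $\ep$ or on the time variables, and $a\asymp b$ if $b/c\le a\le cb$ for all small $\ep$. We also put
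\[
L\equiv\log(1/\ep),\qquad\delta_\mu\equiv\ep^{2/(2\mu+1)}.
\]

We now reformulate the problem. By H2 the pair $(\Ab,B)$, and hence $(A,B)$, is controllable. Let $(\bar x,\bar u)$ be Kalman's optimal pair for $\ep=0$, and let
\[
\sigma(t)\equiv C\bar x(t)+D\bar u(t)
\]
be the noise coefficient along it. This function is analytic and takes values in $\im D$. A control $u$ is admissible precisely when $v=u-\bar u$ and $y=x-\bar x$ satisfy
\begin{equation}
dy=(Ay+Bv)dt+\ep(Cy+Dv+\sigma)dW,\qquad y(0)=y(T)=0.\label{dev}
\end{equation}
Let $\mathcal E_\ep(\sigma)$ be the infimum of $\E\int_0^T|v|^2dt$ subject to \eqref{dev}. The control $\E v$ steers the deterministic system from $0$ to $0$, so it is orthogonal to $\bar u$. Therefore
\begin{equation}
V_\ep-V_0=\mathcal E_\ep(\sigma).\label{excess}
\end{equation}
The same orthogonality gives $V_\ep-V_0=\E\int_0^T|u_\ep-\bar u|^2dt$, so our rates also describe the convergence of the optimal controls. Finally, the substitution $w=v-Ky$ turns the equation in \eqref{dev} into
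\begin{equation}
dy=(\Ab y+Bw)dt+\ep(Dw+\sigma)dW.\label{red}
\end{equation}

\section{A recursion for subspaces}\label{rec}
Let $\mu=p/q\ge0$ be rational. We look for families $(U_s)_{s\in\R}$ of subspaces of $\R^n$ such that
\begin{equation}
U_s=\sum_{0\le j\le s}\Ab^j\G(U_{s-j+\mu}),\label{U}
\end{equation}
where $j$ runs over integers. Equivalently, $U_s=\{0\}$ for $s<0$ and
\begin{equation}
U_s=\Ab U_{s-1}+\G(U_{s+\mu}),\qquad s\ge0.\label{U2}
\end{equation}
One should think of $U_s$ as the errors that can be removed on the time scale $\delta_\mu$ with energy $\delta_\mu^{-2s-1}$.

The right-hand side of \eqref{U} is monotone in the family. Iterating it from $U\equiv\{0\}$ gives an increasing sequence of families, and iterating it from $U\equiv\R^n$ gives a decreasing one. All iterates are nondecreasing in $s$ and constant on the intervals $[i/q,(i+1)/q)$. By \eqref{Y}, the $i$th iterates contain $Y_i$ for $s\ge i-1$, so from the $n$th on they equal $\R^n$ for $s\ge n-1$. Thus both iterations stop after finitely many steps. They give the {\it smallest} solution $U^\mu$ and the {\it largest} solution $\Uh^\mu$. Any family that satisfies \eqref{U2} with $\supset$ in place of equality contains $U^\mu$.

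Let $\mathcal Q_n$ be the finite set of fractions $p/q$ with integers $p\ge0$, $q\ge1$ and $p+q\le n$.

\begin{lemma}\label{alg}
Let $\mu,\nu\ge0$ be rational.
\begin{itemize}
\item[(a)] If $\mu<\nu$, then $U_s^\mu\subset\Uh_s^\mu\subset U_s^\nu$.
\item[(b)] For each $s$, $\Uh_s^\mu=U_{s+\eta}^{\mu+\eta}$ for all small rational $\eta>0$.
\item[(c)] If $0\le s<\mu$, then $U_s^\mu\subset U_\lambda^\lambda$ for some rational $\lambda\in[0,\mu)$.
\item[(d)] If $\mu$ and $\nu$ lie in the same component of $(0,\infty)\setminus\mathcal Q_n$, then $U_\mu^\mu=U_\nu^\nu$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof.} (a) The inclusion $\Uh^\mu_s\subset U^\nu_{s+d}$ holds for all $s$ when $d=n-1$. If it holds for some $d$, then by \eqref{U} it holds for $\max(d-\nu+\mu,0)$. We reach $d=0$ in finitely many steps.

(b) By (a), the spaces $U_{s+\eta}^{\mu+\eta}$ decrease as $\eta\downarrow0$, so for small $\eta$ they equal a fixed space $N_s\supset\Uh_s^\mu$. By monotonicity $U_{s+2\eta}^{\mu+\eta}=N_s$ for small $\eta$ as well. Equation \eqref{U2} for $\mu+\eta$ at $s+\eta$ now shows that $N$ is a solution for $\mu$. Hence $N=\Uh^\mu$.

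(c) Let $\lambda<\mu$. By induction, the $i$th increasing iterate for $\mu$ at $s$ is contained in $U^\lambda_{s+i(\mu-\lambda)}$. Take $i$ such that the iteration has stopped, and then $\lambda$ close to $\mu$.

(d) Since $U_0^\mu\supset Y_1\neq\{0\}$, the jumps of $s\mapsto U_s^\mu$ are $0=s_0<\dots<s_r$ with $r\le n-1$. If $s>0$ is a jump, then by \eqref{U2} so is $s-1$ or $s+\mu$. Choose such a jump as the parent of $s$. A cycle of parents with $a$ steps of the first kind and $g$ of the second would give $a=g\mu$ with $1\le a+g\le n$, which is impossible as $\mu\notin\mathcal Q_n$. So the jumps form a tree with root $0$. Counting the steps to the root gives $s_i=t_i(\mu)$, where $t_i(\lambda)=a_i-g_i\lambda$.

The number $|a_i-a_j|+|g_i-g_j|$ is at most the distance in the tree, and so at most $n-1$. Hence each of the affine functions $t_i-t_j$, $t_i-t_j+1$, $t_i-t_j-\lambda$ either vanishes identically or has no positive zero outside $\mathcal Q_n$. It thus has the same sign at $\mu$ and at $\nu$. In particular, $t_i(\nu)$ increases with $i$.

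Let $N_s$ be the largest $U^\mu_{s_i}$ with $t_i(\nu)\le s$, and $N_s=\{0\}$ for $s<0$. For each $i$ we have $\Ab U^\mu_{s_i}\subset U^\mu_{s_j}$ for some $j$ with $s_j\le s_i+1$. We also have $\G(U^\mu_{s_i})\subset U^\mu_{s_l}$ for $l=0$ or for some $l$ with $s_l\le s_i-\mu$. These inequalities persist at $\nu$, so $N_s\supset\Ab N_{s-1}+\G(N_{s+\nu})$ for $s\ge0$. Therefore $U_\nu^\nu\subset N_\nu=U_\mu^\mu$. The reverse inclusion follows by symmetry.\qed

\begin{definition}
The index of $y\in\R^n$ is $\mu(y)\equiv\inf\{\nu\in\mathbb Q,\ \nu\ge0:\ y\in U_\nu^\nu\}$. The vector $y$ is called regular if the infimum is attained, and critical otherwise.
\end{definition}

Clearly $\mu(y)\le n-1$. By (d), $\mu(y)\in\mathcal Q_n$. By (a) and (b), it is the least $\mu\in\mathcal Q_n$ with $y\in\Uh_\mu^\mu$, so it is found by finitely many linear-algebraic operations. For an integer $k\ge0$, put
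\[
Z_k\equiv\sum_{0\le j<k}\Ab^j\G(U^k_{2k-j}),\qquad \Zh_k\equiv\sum_{0\le j<k}\Ab^j\G(\Uh^k_{2k-j}).
\]
These are the sums \eqref{U} for $U_k^k$ and $\Uh_k^k$ without their last terms; in particular $Z_0=\Zh_0=\{0\}$. With $\mu=\mu(y)$, we define the rates
\begin{equation}
\gamma_k(y)\equiv\left\{
\begin{array}{lll}
\delta_\mu^{2k+1}&\text{if $y$ is regular and $\mu>k$,}&\text{(i)}\\[2pt]
(\delta_\mu L)^{2k+1}&\text{if $y$ is critical and $\mu\ge k$,}&\text{(ii)}\\[2pt]
\ep^2L&\text{if $y\in U_k^k\setminus\Zh_k$,}&\text{(iii)}\\[2pt]
\ep^2\log L&\text{if $y\in(U_k^k\cap\Zh_k)\setminus Z_k$,}&\text{(iv)}\\[2pt]
\ep^2&\text{if $y\in Z_k$.}&\text{(v)}
\end{array}\right.\label{gamma}
\end{equation}
Exactly one case applies, because (i) and (ii) together describe the complement of $U_k^k$. If $\mu(y)<k$, then $y\in U_\nu^\nu\subset Z_k$ for some $\nu<k$, and we are in case (v).

\section{Riccati equation}\label{ric}
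Let $\ep>0$. Denote by $\|y\|_\tau^2\in[0,\infty]$ the least energy $\E\int_0^\tau|w|^2dt$ that steers \eqref{red}, with $\sigma=0$, from $y$ to $0$ in time $\tau$. The function $\|y\|_\tau$ is subadditive and homogeneous in $y$, and nonincreasing in $\tau$.

As is usual for terminal constraints (see, e.g.,~\cite{AKPP}), we first replace the constraint by a penalty $\ell\,\E|y(\tau)|^2$ with $\ell\ge1$. By standard LQ theory (\cite{YZ}, Chapter 6), the value is then $y'\Pi_\ell(\tau)y$, where $\Pi_\ell>0$ is the global solution of
\[
\dot\Pi_\ell=\Ab'\Pi_\ell+\Pi_\ell\Ab-\Pi_\ell BH_\ell^{-1}B'\Pi_\ell,\quad H_\ell\equiv I+\ep^2D'\Pi_\ell D,\quad\Pi_\ell(0)=\ell I.
\]
Bounded sets of controls are weakly relatively compact, so $y'\Pi_\ell(\tau)y\uparrow\|y\|_\tau^2$ as $\ell\to\infty$. The inverse $P_\ell=\Pi_\ell^{-1}$ satisfies
\begin{equation}
P_\ell(\tau)=\ell^{-1}e^{-\Ab\tau}e^{-\Ab'\tau}+\int_0^\tau e^{-\Ab r}BH_\ell^{-1}(\tau-r)B'e^{-\Ab'r}dr.\label{Pl}
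\end{equation}
The first lemma combines Seidman's scaling~\cite{seidman} with the cost of removing the noise that the input creates.

\begin{lemma}\label{step}
For each integer $j\ge0$, and all $w\in\R^m$, $\tau>0$, $0<\Delta\le T$,
\[
\|\Ab^jBw\|_{\tau+\Delta}\le c\,\Delta^{-j-1/2}\big(|w|+\ep\|Dw\|_\tau\big).
\]
\end{lemma}
\noindent{\bf Proof.} By the Cayley--Hamilton theorem we may assume $j<n$, and $e^{-\Ab r}=\sum_{i<n}\alpha_i(r)\Ab^i$ with entire functions $\alpha_i(r)=(-r)^i/i!+O(r^n)$. The Gram matrix of the functions $\Delta^{-i}\alpha_i(\Delta\,\cdot)$ in $L^2(0,1)$ extends continuously to $\Delta\in[0,T]$ and is invertible there. So there is a scalar function $\psi$ with $\int_0^\Delta\psi(r)e^{-\Ab r}dr=\Ab^j$ and $\int_0^\Delta\psi^2dr\le c\Delta^{-2j-1}$. For any $f\in\R^n$, the Cauchy--Schwarz inequality and \eqref{Pl} give
\[
(f'\Ab^jBw)^2\le f'P_\ell(\tau+\Delta)f\int_0^\Delta\psi^2(r)\,w'H_\ell(\tau+\Delta-r)w\,dr.
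\]
Here $w'H_\ell(\tau+\Delta-r)w\le|w|^2+\ep^2\|Dw\|_\tau^2$. Take $f=\Pi_\ell(\tau+\Delta)\Ab^jBw$ and let $\ell\to\infty$.\qed\\

Induction along \eqref{Y} now gives a number $b>0$ such that
\begin{equation}
\|y\|_\tau\le c\,\tau^{-b}|y|,\qquad y\in\R^n,\quad0<\tau\le T.\label{crude}
\end{equation}
For fixed $\ep$ this is a case of Theorem 4 of~\cite{LW}. Thus $P=\lim P_\ell$ is positive definite for $\tau>0$, and $\|y\|_\tau^2=y'P^{-1}(\tau)y$. By dominated convergence,
\begin{equation}
\begin{gathered}
P(\tau)=\int_0^\tau e^{-\Ab r}\Psi(P(\tau-r))e^{-\Ab'r}dr,\\
\Psi(X)\equiv B(I+\ep^2D'X^{-1}D)^{-1}B'.
\end{gathered}\label{P}
\end{equation}
So $P$ is continuous and nondecreasing, $P(0)=0$, and $\dot P=-\Ab P-P\Ab'+\Psi(P)$ for $\tau>0$. For $C=0$, $D=[I,0]$ and $\ep=1$, this is the Riccati equation of~\cite{gashi} in reversed time. The map $\Psi$ is monotone, and $\Psi(\rho X)\le\rho\Psi(X)$ for $\rho\ge1$.

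\begin{lemma}\label{upper}
Let $\mu\ge0$ be rational, $s\ge0$ and $\kappa>0$. There are constants $c,c_*$ such that, for small $\ep$, the bound $\|y\|_\tau\le c\,\tau^{-s-1/2}|y|$ holds
\begin{itemize}
\item[(a)] for $y\in U_s^\mu$ and $\kappa\delta_\mu\le\tau\le T$;
\item[(b)] for $y\in\Uh_s^\mu$ and $c_*\delta_\mu L\le\tau\le T$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof.} (a) We prove the claim, for all $s$ and $\kappa$, by induction on the increasing iterates of \eqref{U}. Write
\begin{equation}
y=\sum_{0\le j\le s}\Ab^jBw_j,\qquad|w_j|\le c|y|,\label{dec}
\end{equation}
with $Dw_j$ in the previous iterate at $s-j+\mu$. Lemma~\ref{step}, with both times equal to $\tau/2$, gives
\[
\|y\|_\tau\le c\sum_{0\le j\le s}\tau^{-j-1/2}\big(1+\ep\tau^{-s+j-\mu-1/2}\big)|y|.
\]
The claim follows because $\ep\tau^{-\mu-1/2}$ is bounded for $\tau\ge\kappa\delta_\mu$.

(b) It is enough to treat $s\le n-1$. Put
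\[
M(\tau,\Delta)\equiv\sup\big\{\Delta^{s+1/2}\|y\|_\tau:\ 0\le s\le n-1,\ y\in\Uh_s^\mu,\ |y|\le1\big\}.
\]
Each $y\in\Uh_s^\mu$ has the form \eqref{dec} with $Dw_j\in\Uh^\mu_{s-j+\mu}$, and $\Uh^\mu_{n-1}=\R^n$. So Lemma~\ref{step} gives a constant $c_0$ with
\[
M(\tau+\Delta,\Delta)\le c_0+c_0\,\ep\Delta^{-\mu-1/2}M(\tau,\Delta),\qquad0<\Delta\le T.
\]
Let $\Delta_0$ be a fixed multiple of $\delta_\mu$, so large that $c_0\ep\Delta_0^{-\mu-1/2}\le2^{-n-1}$. By \eqref{crude}, $M(\Delta_0,\Delta_0)\le c\,\ep^{-2b}$. After $O(L)$ steps of length $\Delta_0$ we thus reach a time $\tau_0\in[\Delta_0,c\,\delta_\mu L]$ with $M(\tau_0,\Delta_0)\le2c_0$.

We then double the steps: $\Delta_i=2^i\Delta_0$ and $\tau_i=\tau_{i-1}+\Delta_i$. Since $M(\tau,2\Delta)\le2^nM(\tau,\Delta)$, induction gives $M(\tau_i,\Delta_i)\le2c_0$ as long as $\Delta_i\le T$. For $4\tau_0\le\tau\le T$ choose $i$ with $\tau/8<\Delta_i\le\tau/4$. Then $\tau_i\le\tau$, so $\|y\|_\tau\le2c_0\Delta_i^{-s-1/2}|y|$.\qed

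\begin{lemma}\label{lower}
Let $\mu\ge0$ be rational, and let $f\perp U_r^\mu$ for all $r<s$. Then
\[
f'P(\tau)f\le e^{c\tau/\delta}\delta^{2s+1}|f|^2,\qquad0<\delta\le\delta_\mu,\quad0\le\tau\le T.
\]
\end{lemma}
\noindent{\bf Proof.} Choose an orthonormal basis $e_i$ and levels $s_i$ such that $U_r^\mu=\operatorname{span}\{e_i:s_i\le r\}$ for all $r$. Put
\[
\Lambda\equiv\sum_i\delta^{s_i}e_ie_i',\qquad S\equiv\delta\Lambda^2.
\]
Since $\Ab e_i\in U^\mu_{s_i+1}$ and $\delta\le1$, we have $|\Lambda^{-1}\Ab\Lambda|\le c/\delta$. If $s_i>0$, then by \eqref{U2} we have $e_i'Bw=0$ whenever $Dw\in\operatorname{span}\{e_j:s_j<s_i+\mu\}$. So $e_i'B$ is a linear combination of the rows $e_j'D$ with $s_j\ge s_i+\mu$. Using $\delta^{2\mu+1}\le\ep^2$, we get
\[
|\Lambda^{-1}Bw|^2\le c\big(|w|^2+\delta^{2\mu}|\Lambda^{-1}Dw|^2\big)\le c\,w'(I+\ep^2D'S^{-1}D)w.
\]
This means that $\Psi(S)\le c\Lambda^2=cS/\delta$. Hence, for a large constant $c_1$, the function $X(\tau)=e^{c_1\tau/\delta}S$ satisfies
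\[
\dot X>-\Ab X-X\Ab'+\Psi(X),\qquad X(0)>P(0).
\]
Suppose that $X-P$ first becomes singular at some $\tau>0$, with null vector $g$. At that time $g'(\dot X-\dot P)g\le0$, while the last inequality gives $g'(\dot X-\dot P)g>g'(\Psi(X)-\Psi(P))g\ge0$. Therefore
\begin{equation}
P(\tau)\le e^{c_1\tau/\delta}\delta\Lambda^2,\label{bar}
\end{equation}
and the claim follows.\qed

\section{Excess energy}\label{main}
We are now ready to solve the small-noise problem. Let us introduce the quadratic forms
\[
\omega_\tau(y)\equiv\min_{w\in\R^m}\big(|w|^2+\ep^2\|y+Dw\|_\tau^2\big)=\ep^2y'\big(P(\tau)+\ep^2DD'\big)^{-1}y.
\]
They are nonincreasing in $\tau$. For $y\in\im D$ and $f\neq0$ they satisfy
\begin{equation}
\frac{\ep^2(f'y)^2}{f'P(\tau)f+\ep^2|D'f|^2}\le\omega_\tau(y)\le\min\big(c|y|^2,\ \ep^2\|y\|_\tau^2\big).\label{om}
\end{equation}
We need two more lemmas.

\begin{lemma}\label{integral}
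Let $\sigma:[0,T]\to\im D$ be continuous, and put $\I\equiv\int_0^T\omega_\tau(\sigma(T-\tau))d\tau$. Then $\I/c\le\mathcal E_\ep(\sigma)\le c\,\I<\infty$ for $0<\ep\le1$. If $\I/\ep^2\to\infty$ as $\ep\to0$, then $\mathcal E_\ep(\sigma)/\I\to1$.
\end{lemma}
\noindent{\bf Proof.} For $0<\rho\le T$ let $\I_\rho$ be the part of the integral $\I$ over $[\rho,T]$, and put $\beta=\rho\I+\I_\rho$. We show that, with $c$ independent of $\rho$,
\begin{equation}
(1+c\rho)^{-1}(\I-\I_\rho)^{1/2}\le\mathcal E_\ep(\sigma)^{1/2}\le\I^{1/2}+c\beta^{1/2}.\label{two}
\end{equation}
The first claim is the case $\rho=T$. The second follows by letting $\ep\to0$ and then $\rho\to0$, since $\I_\rho=O(\ep^2)$ for fixed $\rho$ by \eqref{crude}.

Below, $\Pi_\ell$ and $H_\ell$ are evaluated at $T-t$. Let $\hat w(t)$ be the minimizer of $|w|^2+\ep^2(\sigma+Dw)'\Pi_\ell(\sigma+Dw)$, and let $\hat\omega(t)$ be the minimum. Then $|\hat w|^2\le\hat\omega$, and $\hat\omega(t)\uparrow\omega_{T-t}(\sigma(t))$ as $\ell\to\infty$. Let $\dot\phi=\Ab\phi+B\hat w$ with $\phi(T)=0$. For a solution of \eqref{red} put $z=y-\phi$. It\^o's formula and completion of squares give
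\begin{multline}
\E\int_{t_1}^{t_2}|w|^2dt+\E\big[z'\Pi_\ell z\big]_{t_1}^{t_2}\\
=\int_{t_1}^{t_2}\hat\omega\,dt+\E\int_{t_1}^{t_2}\big|H_\ell^{1/2}(w-\hat w+H_\ell^{-1}B'\Pi_\ell z)\big|^2dt.\label{sq}
\end{multline}

({\it Lower bound}) Let $(y,v)$ satisfy \eqref{dev}. Then
\begin{equation}
y(t)=-\E\Big[\int_t^Te^{A(t-r)}Bv(r)dr\,\Big|\,\mathcal F_t\Big],\label{cond}
\end{equation}
so $\E\int_{T-\rho}^T|y|^2dt\le c\rho^2\,\E\int_0^T|v|^2dt$. Apply \eqref{sq} on $[T-\rho,T]$ to $w=v-Ky$, note that $z(T)=0$, and let $\ell\to\infty$. We obtain
\[
\I-\I_\rho\le\E\int_{T-\rho}^T|w|^2dt\le(1+c\rho)^2\,\E\int_0^T|v|^2dt.
\]

({\it Upper bound}) Start from $y(0)=0$ and use the feedback that makes the last term of \eqref{sq} vanish. We have $\sup|\phi|^2\le c(\int_0^T|\hat w|dt)^2\le c\beta$. Moreover, $\Pi_\ell\le cI$ at $t=0$ by \eqref{crude}, and $\Pi_\ell\ge I/c$ for all $t$ by \eqref{Pl}. So \eqref{sq} gives
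\[
\E\int_0^T|w|^2dt+\ell\,\E|y(T)|^2\le\I+c\beta.
\]
It also gives $\E|y(t)|^2\le c\beta$ for $t\le T-\rho$ and $\E|y(t)|^2\le c\,\I$ for all $t$, whence $\E\int_0^T|y|^2dt\le c\beta$. A weak limit point as $\ell\to\infty$ has $y(T)=0$ and obeys the same two integral bounds. Then $v=w+Ky$ proves the upper bound in \eqref{two}.\qed

\begin{lemma}\label{moments}
For $y\in\im D$ and each integer $k\ge0$,
\[
\ep^2+\int_0^T\tau^{2k}\omega_\tau(y)d\tau\asymp\gamma_k(y).
\]
\end{lemma}
\noindent{\bf Proof.} Let $\mu=\mu(y)$. We go through the cases of \eqref{gamma}, using \eqref{om} throughout.

({\it Upper bounds}) The function $\omega_\tau(y)$ is bounded. By Lemma~\ref{upper} it is at most $c\ep^2\tau^{-2\mu-1}$ for $\tau\ge\delta_\mu$ in case (i), and for $\tau\ge c_*\delta_\mu L$ in case (ii). Integration gives these two bounds.

In the other cases $y\in U_k^k$. The interval $[0,2\delta_k]$ contributes $O(\ep^2)$, and $\tau^{2k}\omega_\tau(y)\le c\ep^2/\tau$ beyond it. This settles (iii). In cases (iv) and (v), $y=\sum_{j<k}\Ab^jBw_j$ with $Dw_j$ in $\Uh^k_{2k-j}$ and in $U^k_{2k-j}$, respectively. Lemmas~\ref{step} and~\ref{upper} give $\|y\|_\tau\le c(\tau^{-k+1/2}+\ep\tau^{-2k-1})$, and so
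\[
\tau^{2k}\omega_\tau(y)\le c\big(\ep^2\tau+\ep^4\tau^{-2k-2}\big).
\]
This holds for $\tau\ge c\,\delta_kL$ in case (iv), and for $\tau\ge2\delta_k$ in case (v). The integral of the right-hand side over $[\delta_k,T]$ is $O(\ep^2)$. In case (iv) the remaining interval $[2\delta_k,c\,\delta_kL]$ contributes $O(\ep^2\log L)$.

({\it Lower bounds}) Case (v) is trivial. In case (i), Lemma~\ref{alg}(c) gives an $f$ with $f'y\ne0$ and $f\perp U_r^\mu$ for all $r<\mu$. By Lemma~\ref{lower} with $\delta=\delta_\mu$, we have $f'P(\tau)f\le c\ep^2$, and so $\omega_\tau(y)\ge1/c$, for $\tau\le\delta_\mu$.

In case (ii) we can take $f\perp U_\mu^\mu$. With $\mu=p/q$, Lemma~\ref{lower} then applies with $s=\mu+1/q$ and gives $f'P(\tau)f\le c\,e^{c\tau/\delta_\mu}\delta_\mu^{2/q}\ep^2$. Hence $\omega_\tau(y)\ge1/c$ for $\tau\le\kappa\delta_\mu L$, where $\kappa>0$ is a small constant.

In case (iv) take $f\perp Z_k$ with $f'y\neq0$. For $j<k$ we have $f'\Ab^jBw=0$ whenever $Dw\in U^k_{2k-j}$. So $B'(\Ab')^jf=D'g_j$ for some $g_j\perp U^k_{2k-j}$. In case (iii) take $f\perp\Zh_k$ with $f'y\ne0$; the same holds with $g_j\perp\Uh^k_{2k-j}$. In both cases
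\[
B'e^{-\Ab'r}f=\sum_{j<k}\frac{(-r)^j}{j!}D'g_j+O(r^k).
\]
Insert this in \eqref{P}. Since $D(I+\ep^2D'P^{-1}D)^{-1}D'\le\ep^{-2}P$ and $P$ is nondecreasing,
\begin{equation}
f'P(\tau)f\le c\,\tau^{2k+1}+c\,\ep^{-2}\sum_{j<k}\tau^{2j+1}g_j'P(\tau)g_j.\label{fPf}
\end{equation}
We claim that $g_j'P(\tau)g_j\le c\ep^2\tau^{2k-2j}$ on an interval $[\delta_k,\tau_*]$.

In case (iv), Lemma~\ref{lower} with parameter $k$, $\delta=\delta_k$ and $s=2k-j+1$ gives the bound $c\,e^{c\tau/\delta_k}\ep^2\delta_k^{2k-2j+2}$. So the claim holds with $\tau_*=\kappa\delta_kL$.

In case (iii), Lemma~\ref{alg}(b) gives a rational $\eta>0$ with $g_j\perp U^{k+\eta}_{2k-j+\eta}$ for all $j<k$. Lemma~\ref{lower} with parameter $k+\eta$ and $\delta=\tau\le\delta_{k+\eta}$ gives the bound $c\,\tau^{2k+2\eta+1}\tau^{2k-2j}$. So the claim holds with $\tau_*=\delta_{k+\eta}$.

On $[\delta_k,\tau_*]$ we now have $f'P(\tau)f\le c\,\tau^{2k+1}$ by \eqref{fPf}, and also $\ep^2\le\tau^{2k+1}$. Thus $\tau^{2k}\omega_\tau(y)\ge\ep^2/(c\tau)$ there. Finally, $\log(\tau_*/\delta_k)$ is of order $\log L$ in case (iv) and of order $L$ in case (iii).\qed

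\begin{theorem}\label{T1} (Order of the excess energy)
Assume H1 and H2. Let $x_0,x_1\in\R^n$, and let $\sigma=C\bar x+D\bar u$ be the noise coefficient along Kalman's optimal transfer. If $\sigma\equiv0$, then $V_\ep=V_0$. Otherwise
\begin{equation}
V_\ep-V_0\asymp\sum_{k=0}^{n-1}\gamma_k\big(\sigma^{(k)}(T)\big),\label{order}
\end{equation}
with the rates \eqref{gamma}. In particular $V_\ep\to V_0$, and $V_\ep-V_0=O(\ep^{2/(2n-1)})$ if $n\ge2$.
\end{theorem}
\noindent{\bf Proof.} By \eqref{excess} and Lemma~\ref{integral}, it is enough to estimate $\I$. Let $\sigma\not\equiv0$. Then $\I\ge\ep^2/c$, because $P$ is bounded on $[0,T]$ uniformly in $\ep$. Write
\[
\sigma(T-\tau)=\pi(\tau)+\tau^nh(\tau),\quad\pi(\tau)=\sum_{k<n}\tau^ky_k,\quad y_k=\frac{(-1)^k}{k!}\sigma^{(k)}(T),
\]
where $h$ is bounded with values in $\im D$. Every vector has index less than $n$. So Lemma~\ref{moments} with $k=n$, applied to a basis of $\im D$, gives $\int_0^T\omega_\tau(\tau^nh(\tau))d\tau=O(\ep^2)$. Therefore $\I\asymp\ep^2+\int_0^T\omega_\tau(\pi(\tau))d\tau$.

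It remains to exclude cancellation between the terms of $\pi$. Since the Hilbert matrix is positive definite, for every nonnegative quadratic form $\Theta$ and every $r>0$ the quantities
\[
\int_0^r\Theta(\pi(\tau))d\tau\qquad\text{and}\qquad\sum_{k<n}\int_0^r\tau^{2k}\Theta(y_k)d\tau
\]
agree up to factors that depend only on $n$. Now $\omega_\tau=\omega_T+\int_\tau^T(-\dot\omega_r)dr$, and the forms $\omega_T$ and $-\dot\omega_r$ are nonnegative. By Tonelli's theorem,
\[
\int_0^T\omega_\tau(\pi(\tau))d\tau\asymp\sum_{k<n}\int_0^T\tau^{2k}\omega_\tau(y_k)d\tau,
\]
and Lemma~\ref{moments} gives \eqref{order}. For the last claim, $U^{n-1}_{n-1}=\R^n$ and Lemma~\ref{upper}(a) bound the integrand of $\I$ by $c\min(1,\ep^2\tau^{1-2n})$.\qed\\

In two cases we can replace the order by an asymptotic equivalence. The hypothesis $U_0^0=\R^n$ below is generic when $m>n$: in the normal form $D=[I,0]$, $B=[G,F]$, it says that the pair $(G,F)$ is controllable.

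\begin{theorem}\label{T2} (Leading term) Assume H1 and H2.
\begin{itemize}
\item[(a)] If $U_0^0=\R^n$ and $\sigma(T)\ne0$, then
\[
V_\ep-V_0\sim2\,\sigma(T)'(BR^{-1}B')^{-1}\sigma(T)\;\ep^2\log(1/\ep).
\]
\item[(b)] Suppose that $\sigma(T)$ is regular with index $\mu>0$, and that the terms of \eqref{order} with $k\ge1$ are $o(\delta_\mu)$. Then $\ep^{-2/(2\mu+1)}(V_\ep-V_0)$ converges to a finite positive limit.
\end{itemize}
\end{theorem}
\noindent{\bf Proof.} In both cases $\I/\ep^2\to\infty$ by \eqref{order}, so $V_\ep-V_0\sim\I$.

(a) The matrix $BB'$ is invertible, as $U_0^0\subset\im B$. By Lemma~\ref{upper}(a), $P^{-1}(\tau)\le(c/\tau)I$ for $\tau\ge\ep^2$. Hence $|\Psi(P(\tau))-BB'|\le c\min(1,\ep^2/\tau)$, and \eqref{P} gives
\[
P(\tau)=\tau\big[BB'+O(\tau)+O(\ep\tau^{-1/2})\big].
\]
So $\ep^{-2}\tau\,\omega_\tau(\sigma(T-\tau))$ is bounded on $[\ep^2,T]$, and it tends to $\sigma(T)'(BB')^{-1}\sigma(T)$ uniformly on $[\ep^2L,1/L]$. The rest of $[0,T]$ contributes $O(\ep^2\log L)$ to $\I$. Integration gives the claim.

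(b) Put $y=\sigma(T)$, $\mu=p/q$ and $\delta=\delta_\mu$. By the previous proof and the Cauchy--Schwarz inequality, $\I\sim\int_0^T\omega_\tau(y)d\tau$. With $\Lambda$ from Lemma~\ref{lower}, let $X_\delta(r)=\delta^{-1}\Lambda^{-1}P(\delta r)\Lambda^{-1}$. Then
\[
\dot X_\delta=-A_\delta X_\delta-X_\delta A_\delta'+\Psi_\delta(X_\delta),\qquad\omega_{\delta r}(y)=\Omega_\delta(X_\delta(r)),
\]
where $A_\delta=\delta\Lambda^{-1}\Ab\Lambda$ and
\[
\Psi_\delta(X)=\Lambda^{-1}\Psi(\delta\Lambda X\Lambda)\Lambda^{-1},\qquad\Omega_\delta(X)=\ep^2y'(\delta\Lambda X\Lambda+\ep^2DD')^{-1}y.
\]
For fixed $X>0$ these three quantities are rational functions of $\delta^{1/q}$. They are bounded, by the proof of Lemma~\ref{lower} and because $y\in\im D$, so they converge as $\delta\to0$. If $X/\rho\le\widetilde X\le\rho X$, then the values of $\Psi_\delta$ at $X$ and $\widetilde X$ agree up to the factor $\rho$, and likewise for $\Omega_\delta$. The convergence is therefore locally uniform in $X>0$.

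By \eqref{bar} and the differential equation, the functions $X_\delta$ are uniformly Lipschitz on bounded intervals. By Lemma~\ref{upper}(a), they are uniformly positive definite on compact subsets of $(0,\infty)$. So every limit point vanishes at $0$, and is a positive definite solution of the limiting equation on $(0,\infty)$. Let $X_1,X_2$ be two limit points. For $a>0$, the function $e^{ar}X_1(r+a)$ is a strict supersolution that is positive definite at $0$. It dominates $X_2(r)$ by the comparison argument in Lemma~\ref{lower}. Letting $a\to0$ gives $X_1\ge X_2$, and by symmetry $X_1=X_2$.

Thus $\omega_{\delta r}(y)$ converges for each $r>0$. As it is at most $c\min(1,r^{-2\mu-1})$, dominated convergence shows that $\I/\delta$ converges. The limit is positive by Theorem~\ref{T1}.\qed

\section{Examples}
Let $e_1,\dots,e_n$ now be the coordinate vectors. We take $R=I$, $D=[I,0]$, $B=[G,e_1]$ and $A=\Ab+GC$. The matrices $\Ab$ and $G$ send each coordinate vector to a coordinate vector, or to zero if nothing is specified. The solutions $U^\nu$ and $\Uh^\nu$ then consist of coordinate subspaces, and are described by the levels $s_i=\min\{s:e_i\in U_s\}$. Equation \eqref{U2} says that $s_1=0$, and that every other $s_i$ is the least of the numbers $s_j+1$ with $\Ab e_j=e_i$ and $\max(s_j-\nu,0)$ with $Ge_j=e_i$.

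All three systems satisfy H2, so they are exactly controllable. We take $x_0=e^{-AT}x_1$, so that $V_0=0$ and $\sigma(t)=Ce^{A(t-T)}x_1$.\\

\noindent{\bf Example 1} ({\it rational exponents}). Let $p,q\ge1$ and $n=p+q$. Put $\Ab e_i=e_{i+1}$ for $i\le p$, and $Ge_i=e_{i+1}$ for $p<i<n$. Then $s_n=\max(p-(q-1)\nu,0)$, so $e_n$ is regular with index $p/q$. For $C=e_ne_n'$ and $x_1=e_n$ we have $\sigma\equiv e_n$, and
\[
V_\ep\asymp\ep^{2q/(2p+q)}.
\]
This gives every rational exponent in $(0,2)$. The case $q=1$ shows that the bound $\ep^{2/(2n-1)}$ is attained. For $p=q=1$ the result can be checked directly: $P$ is the Gramian of the double integrator, and
\[
\omega_\tau(e_2)=\frac{\ep^2}{\ep^2+\tau^3/3-\tau^4/(4\tau+4\ep^2)},\qquad V_\ep\sim\frac{2\pi}{3\sqrt3}\,(12\ep^2)^{1/3}.
\]

\noindent{\bf Example 2} ({\it logarithms}). Let $n=3$, $\Ab e_1=e_2$, $\Ab e_2=e_3$ and $Ge_3=e_2$. The levels of $U^1$ are $(0,1,2)$, and those of $\Uh^1$ are $(0,0,1)$. So $e_3$ is critical with index $1$. With $C=e_3e_3'$, the targets $x_1=e_3,e_2,e_1$ give, respectively,
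\[
V_\ep\asymp\ep^{2/3}\log(1/\ep),\qquad V_\ep\asymp\ep^2\log^3(1/\ep),\qquad V_\ep\asymp\ep^2.
\]

\noindent{\bf Example 3} ({\it iterated logarithm}). Let $n=5$, $\Ab e_i=e_{i+1}$ for $i\le4$, $Ge_5=e_4$ and $Ge_4=e_2$. The levels of $U^1$ are $(0,1,2,3,4)$, and those of $\Uh^1$ are $(0,0,1,0,1)$. Hence $e_2\in U_1^1$, $Z_1=\operatorname{span}\{e_1\}$ and $\Zh_1=\operatorname{span}\{e_1,e_2,e_4\}$. For $C=e_2e_2'$ and $x_1=e_1$ we have $\sigma(t)=(t-T)e_2$, and
\[
V_\ep\asymp\ep^2\log\log(1/\ep).
\]

\section{State penalties and random targets}
The proof of Theorem~\ref{T1} shows that $\mathcal E_\ep(\sigma)$ has the order \eqref{order} for every smooth function $\sigma\not\equiv0$ with values in $\im D$. We apply this to two other problems considered in~\cite{gashi}. The first is the LQ regulator with a fixed final state.

\begin{corollary}
Assume H1 and H2, and let $Q\ge0$ be a constant symmetric matrix. Theorem~\ref{T1} remains true for the cost $\E\int_0^T(x'Qx+u'Ru)dt$, where $(\bar x,\bar u)$ is now the deterministic optimal pair for this cost.
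\end{corollary}
\noindent{\bf Proof.} The pair $(\bar x,\bar u)$ comes from a linear Hamiltonian system with constant coefficients, so $\sigma$ is analytic. The cross term vanishes as in \eqref{excess}. The excess is thus the infimum of $\E\int_0^T(y'Qy+|v|^2)dt$ subject to \eqref{dev}. By \eqref{cond}, it lies between $\mathcal E_\ep(\sigma)$ and $c\,\mathcal E_\ep(\sigma)$.\qed\\

The second is the transfer to a random target, which becomes expensive when the noise is weak.

\begin{corollary}
Assume H2 and $\operatorname{rank}D=n$. Let $\zeta\in\R^n\setminus\{0\}$ have index $\mu$. Then
\[
V_\ep(0,\zeta W(T))\asymp\ep^{-4\mu/(2\mu+1)}L^j,
\]
where $j=0$ if $\zeta$ is regular and $\mu>0$, and $j=1$ otherwise.
\end{corollary}
\noindent{\bf Proof.} By homogeneity we must show that $V_\ep(0,\ep\zeta W(T))\asymp\gamma_0(\zeta)$. Let $\chi(t)=\ep e^{\Ab(t-T)}\zeta W(t)$. The substitution $y=x-\chi$, $v=u-K\chi$ gives \eqref{dev} with $\sigma(t)=-e^{\Ab(t-T)}\zeta$. For $k\ge1$, equation \eqref{U2} and Lemma~\ref{alg}(a) give
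\[
\Ab^k\zeta\in\Uh^\mu_{\mu+k}\subset U^{\mu+k}_{\mu+k}.
\]
If $\mu=0$, it follows that $\gamma_k(\Ab^k\zeta)\le\ep^2L=\gamma_0(\zeta)$. If $\mu>0$, then $\gamma_k(\Ab^k\zeta)\le(\delta_{\mu+k}L)^{2k+1}=o(\delta_\mu)$. So $\mathcal E_\ep(\sigma)\asymp\gamma_0(\zeta)$ in both cases. Finally, $\E\int_0^T|u-v|^2dt=O(\ep^2)=o(\gamma_0(\zeta))$.\qed

\section{Conclusions}
For constant-coefficient systems with one Brownian motion in which all transfers between deterministic states are possible, the stochastic minimum energy converges to Kalman's. We have found the exact order of the difference. It is determined by the terminal derivatives of the noise coefficient along Kalman's trajectory and by one recursion for subspaces. The logarithms that accompany fractional powers, and the iterated logarithm, appear only when this recursion has more than one solution. We have not identified the leading constants in those cases, and time-varying coefficients remain to be treated.

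\end{document}
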